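# A sharp smoothness threshold for spacings tests in dimension two

Claude

*Autonomous unpublished manuscript*

MSC 2020: 62G30, 62G10, 60F05.

## Abstract

Cucala (2005) introduced two-dimensional spacings in order to test Complete Spatial Randomness (CSR) beyond the uniformity of the two marginals. I determine the smoothness at which this aim becomes impossible. If a density has uniform marginals and is Hölder in $L^1$ of order $\alpha>1/3$, the law of the unordered spacings approaches its CSR law in total variation. Every symmetric test based on them then has asymptotic power equal to its level. This fails at $\alpha=1/3$. Moreover, one fixed density, Hölder in $L^1$ of every order below $1/3$, is detected consistently by an additive statistic whose summand depends on the sample size.

## 1 Introduction

Additive functions of spacings are a classical tool for testing uniformity on an interval, and their null limit goes back to Le Cam (1958). Cucala (2005) cut the unit square along the horizontal and vertical lines through the sample points and proved the analogous theorem for the areas of the resulting rectangles. The corresponding tests were studied by Cucala & Thomas-Agnan (2006). The motivation was that separate tests on the two coordinates miss dependent alternatives with uniform marginals. The present paper asks when the areas can detect such an alternative.

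Two lines of earlier work are close. In dimension one, Chibisov (1961) and Lockhart (2016) showed that symmetric functions of the spacings have no power against regular alternatives at distance $n^{-1/2}$. Han & Niles-Weed (2024) quantify a related loss of information for shuffled independent variables. In dimension two, the indexed array of areas is equivalent to the *broken sample*, that is, the two marginal samples without their pairing. Dependence is consistently detectable from a broken sample exactly when the density is not square integrable or has maximal correlation one (Bai & Hsing, 2005; Jiao, Wu & Xu, 2025). This criterion puts no limit on the power of spacings tests against, for instance, a Clayton copula.

I show that for symmetric tests the boundary lies at $L^1$-smoothness $1/3$. Informally, among the $n^2$ pairs made of an x-spacing and a y-spacing, coincidences within $n^{-3}$ occur by chance. Smoothness $\alpha$ allows about $n^{1-3\alpha}$ points to be dependent at so fine a scale, and this number vanishes when $\alpha>1/3$.

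The main work is to exclude every other mechanism of detection. Contiguity of the broken sample is unavailable, so I split the spacings into two groups. A martingale sweep along each axis shows that all but $o(\sqrt n)$ of them behave like fresh uniform spacings. A second moment computation shows that the others are hidden among these. An explicit density then shows that the exponent cannot be lowered.

## 2 Spacings in $[0,1]^2$

### 2.1 Definition

Take $n-1$ independent points with density $c$ on $[0,1]^2$. Their abscissae cut $[0,1]$ into lengths $D^x_1,\dots,D^x_n$, and their ordinates cut it into $D^y_1,\dots,D^y_n$. The two-dimensional spacings and their additive functions are
$$A_{ij}=D^x_iD^y_j,\qquad V_n(g)=\sum_{i,j}g(n^2A_{ij}).$$
Let $S=\{nD_i^x\}$ and $T=\{nD_j^y\}$ be the two unordered multisets, and let $\mathbb P_{n,c}$ be the law of $(S,T)$. Every symmetric function of the $A_{ij}$ is a function of $(S,T)$. CSR is the case $c=1$.

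I write $+$ for the union of multisets, $\mathcal L$ for a law, and $\|\cdot\|$ for the total variation ($L^1$) norm.

### 2.2 Alternatives with uniform marginals

From now on $c$ has uniform marginals. Extend it periodically and set
$$\omega(h)=\sup_{|v|_\infty\le h}\int_{[0,1]^2}|c(z+v)-c(z)|\,dz .$$
Let $\mathcal C(\alpha,M)$ be the class of such densities with $\omega(h)\le Mh^\alpha$ for all $h\le1$.

Its members may be unbounded, discontinuous, or zero on large sets. The Clayton density $2xy/(x+y-xy)^3$ has $\omega(h)=O(h\log(1/h))$ and is not square integrable. The uniform density on $[0,\frac12]^2\cup[\frac12,1]^2$ has $\omega(h)=O(h)$ and maximal correlation one. Both are therefore consistently detectable from the broken sample.

## 3 Power of symmetric functions of spacings

### 3.1 Main result

**Theorem 1.** *If $\alpha>1/3$ and $M<\infty$, then*
$$\sup_{c\in\mathcal C(\alpha,M)}\|\mathbb P_{n,c}-\mathbb P_{n,1}\|\xrightarrow[n\to\infty]{}0 .$$

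Thus power minus level tends to zero, uniformly over this class and over all tests based on $(S,T)$. Cucala's central limit theorem also holds under all these alternatives, with the same centring and variance as under CSR.

**Theorem 2.** *For each statement below there are a fixed density $c$ with uniform marginals and indicator functions $g_n$ such that the statement holds for the test rejecting CSR when $V_n(g_n)>0$.*

*(a) Given $\gamma>0$: $\omega(h)=O(h^{1/3})$, and for large $n$ the level is at most $\gamma$ and the power at least $1-\gamma$.*

*(b) $\omega(h)=O(h^{1/3}\log^4(1/h))$, $c\in L^p$ for all $p<4/3$, the level tends to $0$, and the power tends to $1$.*

So the conclusion of Theorem 1 holds for all $M$ if and only if $\alpha>1/3$. Both theorems concern spacings taken along the given axes, and the functions $g_n$ are tailored to $c$. I do not know whether $c\in L^p$ with $p>4/3$ is enough in Theorem 1.

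### 3.2 Decomposition of the spacings

To prove Theorem 1 one may assume $\alpha\le1/2$. Below, $n$ is large, $C$ denotes constants depending only on $\alpha$ and $M$, and "whp" means with probability tending to one uniformly in $c$. Set
$$\varepsilon=\frac{3\alpha-1}6,\quad L=\log^2n,\quad \ell\sim e^{\sqrt{\log n}},\quad \tau=\ell^{-3},\quad m=n^{1/2-\varepsilon},$$
with $n/\ell$ an integer. Then $L^C=o(\ell)$ and $\ell^C=o(n^\varepsilon)$.

Multiply the coordinates by $n$ and regard each axis as a circle of length $n$. The points have density $\mu/n$, where $\mu(z)=c(z/n)/n$ integrates to $1$ along horizontal and vertical lines. The spacings are the arcs cut by the points and by an origin on each axis. I take the two origins independent and uniform on $[0,n^{-3}]$. This amounts to translating the sample and costs at most $n\omega(n^{-4})=o(1)$.

Let $\bar\mu(z)$ be the mean of $\mu$ over the square of side $n^{-1/2}$ centred at $z$. Since $n\omega(n^{-3/2})\le Mn^{1/2-3\varepsilon}$,
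$$\|\mu-\bar\mu\|\le Mn^{1/2-3\varepsilon},\qquad \|\partial_x\bar\mu\|\le Mn^{1-3\varepsilon}.\tag{1}$$
Put $\mu_0=\min(\mu,\bar\mu)$. Mark a point at $z$ as *regular* with probability $\mu_0(z)/\mu(z)$, and as *special* otherwise. Write $\pi(x)=1-\int\mu_0(x,y)\,dy$ and $\pi(I)=\int_I\pi$.

Divide the x-circle into *cells* of length $\ell$. A cell $I$ is a *seed* if it contains the origin or the abscissa of a special point, or if $\pi(I)>\tau$. Seeds and their neighbours are *closed*, and the other cells are *open*. A *run* is a maximal arc of closed cells. Decompose
$$S=S_*+S_\circ ,$$
where $S_*$ consists of the spacings contained in a run. Define $T=T_*+T_\circ$ in the same way on the y-circle, with the same marks.

Because the marginals are uniform, with probability $1-O(n^{-2})$
$$\text{every cell holds }\ell\pm L\sqrt\ell\text{ points and every spacing is at most }L.\tag{2}$$
By (1), whp there are at most $n^{1/2-2\varepsilon}$ special points and seeds. Hence whp $S_*$ and $T_*$ together involve at most $m$ spacings and $m$ points.

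Let $\mathcal U_{N,\Sigma}$ be the law of the $N$ unordered uniform spacings of an interval of length $\Sigma$. The *completion* $\mathsf C(B)$ of a multiset $B$ adds fresh uniform spacings so that the number of terms and their sum both become $n$. Define it arbitrarily when this is impossible.

**Proposition 1.** *Let $\mathcal Y$ consist of all ordinates, all marks and the y-origin. Then*
$$\|\mathcal L(S,S_*,\mathcal Y)-\mathcal L(\mathsf C(S_*),S_*,\mathcal Y)\|\to0,$$
*and likewise with the axes exchanged.*

**Proposition 2.** *Let $R,R'$ be Poisson processes on $(0,\infty)$ with intensity $re^{-s}$, where $r=n/\ell$, independent of each other and of everything else. Then*
$$\|\mathcal L(S_*+R,\,T_*+R')-\mathcal L(R,R')\|\to0 .$$

***Proof of Theorem 1.*** The pair $(T,T_*)$ is a function of $\mathcal Y$. Applying Proposition 1 on each axis therefore replaces $(S,T)$ by $(\mathsf C(S_*),\mathsf C(T_*))$, with independent completions, at cost $o(1)$.

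Let $\lambda=N/\Sigma$ and $\nu(s)=\lambda e^{-\lambda s}$. The first $j$ of $N$ uniform spacings have density $\nu^{\otimes j}\psi_j(\sigma)$, where $\sigma$ is their sum and
$$\psi_j(\sigma)=\frac{\nu^{*(N-j)}(\Sigma-\sigma)}{\nu^{*N}(\Sigma)}=e^{\lambda\sigma}\Big(1-\frac\sigma\Sigma\Big)_+^{N-j-1}\prod_{i=1}^j\Big(1-\frac iN\Big).\tag{3}$$
By Stirling's formula, $\psi_j\le C$ for $j\le N/2$, and $\psi_j\to1$ in $L^1(\nu^{\otimes j})$ when $j=o(N)$ (see Diaconis & Freedman, 1987).

For the completion of $S_*$ one has $\lambda=1+O(n^{-1/2})$ whp. A Poisson($r$) number of the added spacings can thus be replaced by $R$ at cost $o(1)$, since changing the rate to $1$ costs $O(\sqrt{r/n})$. This gives $(\mathsf C(S_*+R),\mathsf C(T_*+R'))$. By Proposition 2 its law is within $o(1)$ of that of $(\mathsf C(R),\mathsf C(R'))$, which does not depend on $c$. ∎

### 3.3 Behaviour of $S_\circ$

#### 3.3.1 Preliminary results

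I use Le Cam's divergence $\Delta(P,Q)=\int(p-q)^2/(p+q)$ between finite measures. It is jointly convex and decreases under Markov kernels. It is comparable to the squared Hellinger distance, so it satisfies the triangle inequality up to a factor $4$. For probabilities, $\|P-Q\|^2\le2\Delta(P,Q)\le4$. It replaces entropy in the following chain rule, a substitution also made by Yehudayoff (2020).

**Lemma 1.** *Let $P_k\ll Q$ be random probability measures adapted to $(\mathcal G_k)$, and let $P'_k=\mathbb E[P_k\mid\mathcal G_{k-1}]$. Then*
$$\mathbb E\Delta(P_K,Q)\le\mathbb E\Delta(P_0,Q)+\sum_{k=1}^K\Big(4\,\mathbb E\Delta(P_k,P'_k)+3\,\mathbb E\|P'_k-P_{k-1}\|\Big).$$

***Proof.*** One has $\Delta(P,Q)=\int\phi(dP/dQ)\,dQ$ with $\phi(t)=t-3+4/(1+t)$. Now $|\phi'|\le3$ and
$$\phi(t)-\phi(s)-\phi'(s)(t-s)=\frac{4(t-s)^2}{(1+s)^2(1+t)}\le\frac{4(t-s)^2}{t+s}.$$
Take for $t$ and $s$ the densities of $P_k$ and $P'_k$. The linear term has mean zero. ∎

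For a random multiset and an event $\mathcal E$, let $\rho_d$ denote the intensity of its ordered $d$-tuples of distinct elements, counted only on $\mathcal E$.

**Lemma 2.** *Let $N\ge n^{1/10}$, $\lambda=N/\Sigma\in[\frac12,2]$ and $j\le3\ell$. Let $B$ be a random vector of $j$ lengths, with a density, and let $\mathcal E$ be an event determined by $B$ on which their sum is at most $3\ell$. Add uniform spacings to $B$ to reach $N$ terms with sum $\Sigma$, and let $P$ be the law of this multiset. Then for every affine function $f$,*
$$\frac{\Delta(P,\mathcal U_{N,\Sigma})}C\le \mathbb P(\mathcal E^c)+\frac{\ell^4}{N^2}+\frac1N\int\frac{(\rho_1-f\nu)^2}{\nu}+\sum_{d\ge2}\Big(\frac 3N\Big)^d\int\frac{\rho_d^2}{\nu^{\otimes d}} .$$

***Proof.*** Let $p$ be the density of $B$ restricted to $\mathcal E$. There $\psi_j=1+O(\ell^2/N)$ by (3). Replacing the law of $B$ by $p\psi_j$ therefore costs the first two terms, and so does the difference between its mass and $1$.

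After this replacement, the density of $P$ with respect to $\mathcal U_{N,\Sigma}$ is the U-statistic $U_N$ with kernel $p/\nu^{\otimes j}$. It remains to bound its variance.

Let $N'=\lfloor N/2\rfloor$ and $Z=U_{N'}-\frac1{N'}\sum_{i\le N'}f(s_i)$. The symmetrization of $Z$ over all $N$ spacings is $U_N$ minus a constant, because their sum is fixed. Jensen's inequality and $\psi_{N'}\le C$ bound the variance of $U_N$ by $C$ times the variance of $Z$ for independent variables of law $\nu$.

Write $(N')_d$ for the falling factorial. In the Hoeffding (1948) decomposition of $U_{N'}$, the component on $d$ given variables is $\rho_d/((N')_d\,\nu^{\otimes d})$, centred in each variable. There are $(N')_d/d!$ such components, all components are orthogonal, and $(N')_d\ge(N/3)^d$ for $d\le j$. ∎

A *window* is a configuration of $N-1$ independent points in $[0,\Sigma]$, with $n^{1/10}\le N\le n$ and $N/\Sigma=1+O(L/\sqrt\ell)$, of the following form.

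- An initial segment $[0,u]$ contains one or two cells, and the rest of this segment has length $a\le5L$.
- Each cell carries $\ell+O(L\sqrt\ell)$ *free* points, supported on it, with densities at most $(1+\tau)/\ell$.
- The segment carries at most two further points, called *pins*, with densities at most $n^6$. A whole cell separates each pin from $0$ and from the other pin.
- All other points are uniform on $[u,\Sigma]$.

A window is *plain* if it has no pin and its cells are $[a,a+\ell]$ and $[a+\ell,u]$.

**Lemma 3.** *Let $P$ be the law of the unordered spacings of a window, and let $\mathcal U=\mathcal U_{N,\Sigma}$.*

*(i) $\Delta(P,\mathcal U)\le\ell^Ce^a/N$.*

*(ii) If the window is plain, then $\Delta(P,\mathcal U)\le L^Ce^a/N$.*

*(iii) Suppose each free point $X_i$ of the first cell comes with side information $W_i$, independently from point to point, and has density at most $\Lambda_i(W_i)$ given $W_i$. Call $i$ rough if $\Lambda_i>(1+\tau)/\ell$. Then the conditional law $P^W$ satisfies*
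$$\mathbb E\big[\Delta(P^W,\mathcal U);\text{ some }i\text{ is rough}\big]\le\frac{\ell^Ce^a}N\sum_i\mathbb E[\Lambda_i;\ i\text{ is rough}]+Cn^{-2}.$$

***Proof.*** Apply Lemma 2 to the spacings from $0$ up to the first point beyond $u$, with $\mathcal E$ the event that all are at most $10L$. On $[0,10L]$ one has $\nu(s)\asymp e^{-s}$.

Let $V\subset[0,u+10L]$ be a union of $d$ intervals, each of length at most $10L$. A free point of a cell $I$ falls in $V$ with probability at least $|V\cap I|/\ell-\tau$. Hence, after discarding any $2d+1$ points, the expected number of points in $V$ is still at least $|V|-a-Cd$. The remaining points avoid $V$ with probability at most $C^de^{a-|V|}$. In particular $\mathbb P(\mathcal E^c)\le n^{-2}$.

Let $Z_d=\mathbf 1_{\mathcal E}\sum\prod\nu(s)^{-1}$, the sum being over $d$-tuples of these spacings. Summing the avoidance bound over the choices of endpoints gives, for every free point $X_i$,
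$$\mathbb E[Z_d\mid X_i]\le(C\ell^2)^de^a.\tag{4}$$
Here an endpoint beyond $u$ lies in $[u,u+10L]$, where the points have intensity at most $2$.

If the free points have densities at most $\Lambda$, with $\Lambda\ge1$, then
$$\sup\rho_d\le(C\ell^2\Lambda)^d\,\big(1+n^{12}\mathbf 1_{d\ge\ell/2}\big).\tag{5}$$
Indeed, once their endpoints are chosen, the $d$ spacings form chains. If $d<\ell/2$, each chain contains at most one of $0$ and the pins. Integrate out that point, or a free point if there is none, and bound the densities of the others. If $d\ge\ell/2$, also use the bound $n^6$ for each pin.

Since $\int\rho_d^2/\nu^{\otimes d}\le\sup\rho_d\cdot\mathbb EZ_d$, assertion (i) follows with $f=0$ and $\Lambda=1$. The terms with $d\ge2$ contribute at most $e^a/N$.

For (iii), put $\Lambda=\max(1,\max_i\Lambda_i)$. When some index is rough, $\Lambda\le\ell\sum_{i\text{ rough}}\Lambda_i$. If $\Lambda>N/\ell^5$, use $\Delta\le2\ell^5\Lambda/N$. Otherwise (5) bounds the $d$-th term of Lemma 2 by
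$$\frac{\ell^5\Lambda}N\,(C\ell^{-3})^d\,\big(1+n^{12}\mathbf 1_{d\ge\ell/2}\big)\,\mathbb E[Z_d\mid W].$$
Take expectations, using (4) for each $i$, and sum over $d$.

For (ii), first let the free points be uniform, and let $\rho^0$ be the resulting intensity of spacings on $[0,10L]$. A cell with $j=\lambda\ell(1+\theta)$ points, $\theta=O(L/\sqrt\ell)$, has interior spacings of intensity
$$\frac{j(j-1)}\ell\Big(1-\frac s\ell\Big)^{j-1}=\big\{\lambda\ell\,(1+\theta(2-\lambda s))+O(L^4)\big\}\nu(s).$$
Each of the three other spacings has density at most $CLe^a\nu$ on $[0,10L]$, and mass at most $1$. So $\int(\rho^0-f\nu)^2/\nu\le L^Ce^a$ for a suitable affine $f$, the range $s>10L$ being negligible.

In general the joint density of the free points is at most $1+O(\ell^{-2})$ times the uniform one. Thus $|\rho_1-\rho^0|\le C\ell e^a\nu$ and $\int|\rho_1-\rho^0|\le C/\ell$, which adds at most $Ce^a$. ∎

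#### 3.3.2 Construction of the sweep

Translate the abscissae in each run, origin included, by a common amount uniform on $[0,n^{-6}]$, independently from run to run. This changes the law of the marked sample by $o(1)$. To see this, fix the cell and mark of every point, which fixes the runs. The sub-density of one point with a given cell and mark changes by at most $C\omega(n^{-7})+2n^{-7}$ in $L^1$. Telescoping over the points, and summing over the at most $2n$ choices for the point being moved, gives $O(n^{-1/3})$. The origin adds $O(n^{-3})$.

Whp no point changes cell, and then $S_*$ is unaffected. It is therefore enough to prove Proposition 1 for the translated sample.

In each run, contract the arc between the first and last points to a single point, which will be a pin. Then $S_\circ$ is the multiset of spacings of the contracted circle.

Choose an open cell uniformly at random and cut the circle at its last point. Number the open cells $I_1,\dots,I_K$ from the cut, so that the chosen one is $I_K$. Whp $K\sim n/\ell$. Let $\chi_k$ indicate that a pin follows $I_k$. Set $K_0=\lceil n^{1/10}\rceil$ and $K_1=K-K_0$.

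Let $\mathcal G_0$ record the marks, the origins, the points of the runs before translation, the chosen cell and its last point. Given $\mathcal G_0$, the pins are independent with densities at most $n^6$. The unrecorded points are independent, with density proportional to $\mu_0$ above the open cells, $I_K$ being shortened at the cut.

I work on the $\mathcal G_0$-event, which holds whp, that:

- there are at most $n^{1/2-2\varepsilon}$ special points and seeds;
- the empty gaps at the ends of the runs and after the cut have lengths in $(n^{-6},L]$;
- no closed cell lies within $K_0+1$ cells of $I_K$.

Give each unrecorded point $z$ a height uniform on $[0,\mu_0(z)]$. Let $\mathcal G_k$ add the indices, ordinates and heights of the points of $I_1,\dots,I_k$. Given ordinate $y$ and height $h$, a point of $I$ has abscissa uniform on the section $\{x\in I:\mu_0(x,y)>h\}$.

Let $\kappa(I)$ be the Lebesgue measure of the set of $(y,h)$ for which this section has length in $(0,\ell/(1+\tau))$. Taking for $\Lambda_i$ the reciprocal of the length gives
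$$\mathbb E[\Lambda_i;\ i\text{ is rough}]=\kappa(I)/(\ell-\pi(I)).$$

Fix $y$ and put $A=\max_I\bar\mu(\cdot,y)$. Each height counted in $\kappa(I)$ is below $A$, and its section misses a length at least $\tau\ell/2$ of $I$. These heights therefore have measure at most
$$\frac2{\tau\ell}\int_I(A-\mu_0)\,dx\le\frac2\tau\int_I\big(|\partial_x\bar\mu|+|\mu-\bar\mu|\big)\,dx .$$
With $\beta_k=\chi_k+\pi(I_k)$, it follows from (1) that
$$\sum_k\kappa(I_k)\le n^{1-2\varepsilon},\qquad\sum_k\beta_k\le2n^{1/2-2\varepsilon}.\tag{6}$$

Now use a Lindeberg replacement. Keep the points preceding $I_{k+1}$, and replace all later points, pins included, by as many uniform points between the left end of $I_{k+1}$ and the cut. Call the resulting multiset of spacings $H_k$. I apply Lemma 1, given $\mathcal G_0$, to
$$P_k=\mathcal L(H_{k+1}\mid\mathcal G_k),\qquad0\le k\le K_1,$$
with $Q$ the law of uniform spacings having the same number and sum as $S_\circ$. Thus $P'_k=\mathcal L(H_{k+1}\mid\mathcal G_{k-1})$.

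#### 3.3.3 Behaviour of the increments

At step $k$, condition also on the *past*, meaning the positions of the points preceding $I_k$. Given $\mathcal G_{k-1}$, it is independent of all later points. There remain $N_k$ spacings to the right of its last point. Let $Q_k$ be the law, given $\mathcal G_{k-1}$, obtained by making these spacings uniform.

Given the past and the counts in $I_k$ and $I_{k+1}$, the remaining part of $H_k$ or $H_{k+1}$ comes from a window, and $N_k\asymp\ell(K-k)$. By (2) and binomial tail bounds, the exceptions have probability $O(n^{-2})$ per step. Their total contribution is $o(1)$, and I omit them.

The parameter $a$ of these windows is at most the total length of five disjoint empty intervals. Each has length at most $L$, adjoins a prescribed cell boundary, and lies in a cell that is not a seed. Condition on the marks, the special points, the origins and the chosen cell. The regular points leave lengths $t_1,\dots,t_5\le L$ empty there with probability at most $Ce^{-\sum t_i}$, since these cells have $\pi(I)\le\tau$. Hence
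$$\mathbb Ee^a\le L^C .$$
The bounds (7) and (8) below are under this same conditioning. Lemma 3(i) already gives $\mathbb E\Delta(P_0,Q)=o(1)$.

*The martingale term.* By convexity, $\mathbb E\Delta(P_k,P'_k)\le8\,\mathbb E\Delta(P_k,Q_k)$. Use Lemma 3(iii) if $I_k$ has a rough point. Otherwise use (ii) if $\chi_k=\chi_{k+1}=0$, and (i) if not. This gives
$$\mathbb E\Delta(P_k,P'_k)\le\frac{L^C+\ell^C\big(\chi_k+\chi_{k+1}+\kappa(I_k)\big)}{\ell(K-k)}.\tag{7}$$

*The drift term.* If $\chi_k+\chi_{k+1}>0$, Lemma 3(i) puts both $P'_k$ and $P_{k-1}$ within mean distance $\ell^C(K-k)^{-1/2}$ of $Q_k$.

Otherwise fix the past and the count in $I_k$. Both laws are then mixtures over the count $j$ in $I_{k+1}$, and they differ in two ways.

First, the mixing laws differ. Suppose $N'$ regular points and $B$ pins follow $I_k$, on a length $\Sigma'$. The two laws of $j$ are
$$\mathrm{Bin}\Big(N'+B,\frac\ell{\Sigma'}\Big)\quad\text{and}\quad\mathrm{Bin}\Big(N',\frac{\ell-\pi(I_{k+1})}{\Sigma''}\Big),\qquad\text{where }\ 0\le\Sigma'-\Sigma''\le2L\sum_{i>k}\beta_i .$$
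Coupling the trials bounds their distance by $C\beta_{k+1}+CL(K-k)^{-1}\sum_{i>k}\beta_i$. Every component of the mixtures is within $\ell^Ce^aN_k^{-1/2}$ of the same law, so the effect is at most the product of these two quantities.

Second, for fixed $j$, the points of $I=I_{k+1}$ have density $1/\ell$ in one case and $(1-\pi)/(\ell-\pi(I))$ in the other. Exchange them one at a time, using
$$\frac1\ell=\Big(1-\frac{\pi(I)}\ell\Big)\frac{1-\pi(x)}{\ell-\pi(I)}+\frac{\pi(I)}\ell\,\frac{\pi(x)}{\pi(I)} .$$
If $\pi(I)<n^{-6}$ the effect is negligible. Otherwise a point with density $\pi/\pi(I)$ qualifies as a pin, because $I_k$ separates it from the past. By Lemma 3(i), each of the $j\le2\ell$ exchanges costs at most $\pi(I)\ell^Ce^aN_k^{-1/2}$. Altogether
$$\mathbb E\|P'_k-P_{k-1}\|\le\frac{\ell^C}{\sqrt{K-k}}\Big(\beta_k+\beta_{k+1}+\frac1{K-k}\sum_{i>k}\beta_i\Big).\tag{8}$$

Sum (7) and (8) over $k$ and average over the chosen cell. The index of each open cell is uniform on $\{1,\dots,K\}$, so (6) and Lemma 1 yield
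$$\mathbb E\Delta(P_{K_1},Q)\le\frac{L^C}\ell+\ell^C\Big(\frac{n^{1-2\varepsilon}}n+\frac{n^{1/2-2\varepsilon}}{\sqrt n}\Big)+o(1)\longrightarrow0 .$$

*The last cells.* Their union $J=I_{K_1+1}\cup\dots\cup I_K$ is an arc of length $h=K_0\ell=n^{1/10+o(1)}$, holding at most $2h$ points. Let $\mu_J(y)=h^{-1}\int_J\mu(x,y)\,dx$. Give its unrecorded points uniform abscissae, up to the cut, and independent ordinates of density $\mu_J$. This costs at most $C\iint_{x\in J}|\mu_0-\mu_J|$, whose average over the chosen cell is at most
$$Ch\big(n^{-1/2}+\omega(h/n)\big)=o(1).$$
After this change, $S_\circ$ and $H_{K_1+1}$ have the same law given $\mathcal G_{K_1}$, and the remaining ordinates carry no information about it. So the law of $S_\circ$ given $\mathcal G_{K_1}$ and $\mathcal Y$ is within $o(1)$ of $Q$ on average. As $Q$ depends only on $S_*$, Proposition 1 follows. ∎

### 3.4 Behaviour of $(S_*,T_*)$

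#### 3.4.1 A weighted second moment

Call the spacings of $S_*$ and $T_*$ *edges*, and the sample points at their ends *vertices*. An end may also be an origin. Put
$$q(z)=m\min\{1,(\sqrt n/\mu(z))^{1/3}\},\qquad\text{so that}\qquad\mu\le n^{2-3\varepsilon}q^{-3}.\tag{9}$$
A point is *heavy* if it is special or has $q<m$, and *light* otherwise.

The mean of $\mu$ over a horizontal segment of length $2/\theta$ is at most $\theta/2$. Hence, for $\theta\ge\sqrt n$,
$$\int_{\mu>\theta}\mu\le2n\,\omega\Big(\frac2{n\theta}\Big)\le Cn^{2/3-3\varepsilon}\theta^{-1/3}.$$
With (1), this shows that the expected number of heavy points with $q\le x$ is at most $Cn^{-2\varepsilon}x$ for all $x>0$. So whp no point has $q<1$, and
$$\mathbb E\sum_{\text{heavy},\ q\ge1}1/q\le Cn^{-2\varepsilon}\log n .\tag{10}$$

Let $\mathcal E$ now be the event that there are at most $m$ edges and $m$ vertices, all edges have length at most $L$, and $\sum_{\text{heavy}}1/q\le1$. It holds whp. On $\mathcal E$ the $i$-th smallest value of $q$ among the vertices is at least $i$. Therefore
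$$\text{the product of }q\text{ over any }k\text{ distinct vertices is at least }k!.\tag{11}$$

Describe an edge by its axis and length. Restricted to $\mathcal E$, the law of $(S_*+R,T_*+R')$ has a density with respect to that of $(R,R')$. It is the sum, over all subsets $A$ of the observed configuration, of the density for the edge set to equal $A$ on $\mathcal E$, divided by $\prod_{s\in A}re^{-s}$. Its mean is $\mathbb P(\mathcal E)$. Square it, group pairs of subsets by their intersection, and integrate against the Poisson intensity. This gives the variance
$$\sum_{d=1}^{\lfloor m\rfloor}\frac{r^{-d}}{d!}\int\rho_d^2\,e^{\sigma},\tag{12}$$
where $\rho_d$ refers to the edges and $\sigma$ is the sum of the $d$ lengths. It suffices to show that (12) tends to zero.

A set $F$ of $d$ edges forms a graph. Let $p$ be the number of its components that contain no origin. In each of them choose as *root* a vertex minimizing $q$, heavy if possible, breaking ties by abscissa. Set
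$$w(F)=p!\prod_{\text{roots}}q^{-1}.$$
Let $\rho_d^{\pm}$ be the intensity with tuples weighted by $w^{\pm1}$. Then $\rho_d^2\le\rho_d^+\rho_d^-$ by the Cauchy–Schwarz inequality. I will prove
$$\frac1{d!}\int\rho_d^+e^{\sigma/2}\le(C\ell L)^d,\qquad\sup\ \rho_d^-e^{\sigma/2}\le(C\ell n^{1-\varepsilon})^d.\tag{13}$$
These bound (12) by $\sum_{d\ge1}(C\ell^3Ln^{-\varepsilon})^d=o(1)$, which is Proposition 2.

Both estimates come from integrating the marked positions of the vertices of $F$ against $\mu$ and averaging over the other sample points. Two facts are used.

**(A)** The other points must avoid the strips above the $d$ edges. Their union has $\mu$-mass between $\sigma/2$ and $mL$, so this has probability at most $Ce^{-\sigma/2}$.

**(B)** Integrate the components with light roots first, and within each component integrate the root last. Then integrating all the roots against $\mu/q$ costs at most $(C\ell)^p$, in addition to (A).

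For heavy roots, (B) follows from (10). For light roots, condition on the avoidance in (A), which at most doubles the density of the other points. Their special points can then be coupled inside a binomial process whose law does not depend on the vertices, and whose size $N'$ has mean at most $m$.

A light root must lie in a closed strip. Components with light roots contain no special point, so they do not affect these strips. The strips have mass at most $C\ell(N'+m)$, and $q=m$ at a light root. Finally $\mathbb E(1+N'/m)^p\le\mathbb Ee^{pN'/m}\le C^p$, because $p\le m$. This proves (B).

#### 3.4.2 Behaviour of $\rho_d^+$

The first quantity in (13) is $\mathbb E\big[\mathbf 1_{\mathcal E}\sum_{|F|=d}w(F)e^{\sigma/2}\big]$. Ordering the $p$ rooted components accounts for the factor $p!$ in $w$.

Explore a spanning forest of $F$ from the roots and origins. Each child lies to the left of, to the right of, above or below its parent, so there are at most $C^d$ shapes. A child is within $L$ of its parent in the relevant coordinate and therefore integrates to at most $L$.

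Given the vertices, there are at most $C^d$ choices for $F$, since edges join consecutive points. Facts (A) and (B) now give the first bound in (13).

#### 3.4.3 Behaviour of $\rho_d^-$

Fix the axes and lengths of the $d$ edges. A *pattern* specifies which of their $2d$ ends coincide, which are origins, and which vertices are heavy or light roots. Read in order, each end is an origin, a new vertex or an earlier vertex. So there are at most $C^dd^{\,2d-v}$ patterns with $v$ vertices.

Fix such a pattern. A *chain* is a maximal path of edges on one axis, a single vertex being allowed. Each vertex lies in one x-chain and one y-chain. A chain containing an origin is fixed by the lengths. Each of the other $2v-d$ chains has one translation parameter, and these are the variables of integration.

Regard each vertex as a link between its two chains. In every rooted component choose a spanning tree of links that includes the root. In the other components choose a spanning forest growing from the fixed chains. Then $d-v+p$ vertices are left outside these trees.

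Suppose $p_2$ rooted components have two chains and $p_3$ have at least three. Set
$$k=d-v+p_3,\qquad t=2v-d-2p_2-3p_3\ge0 .$$
Then
$$d=2k+2p_2+p_3+t,\qquad 2d-v=3k+2p_2+t.\tag{14}$$

Apart from the average over the other points, the integrand is $p!^{-1}\prod_{\text{roots}}q\prod_{\text{vertices}}\mu$. Bound its factors as follows.

- A component with two chains and root $z$ has a vertex $z'$ outside its tree. By (9) and the choice of the root, $q(z)\mu(z')\le n^{2-3\varepsilon}q(z)^{-2}$. Keep one factor $1/q(z)$ for (B). By (11), the other such factors have product at most $1/p_2!$.
- Exactly $k$ further vertices lie outside the trees. By (9) and (11), their factors $\mu$ have product at most $n^{(2-3\varepsilon)k}/k!^3$.
- At each of the other $p_3$ roots, use $q\le m^2/q$.

Now integrate the trees from the leaves. Every link other than a root gives $1$, because $\mu$ has unit marginals. By (A) and (B), the pattern contributes to $\rho_d^-e^{\sigma/2}$ at most
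$$(C\ell)^d\ \frac{n^{(2-3\varepsilon)(k+p_2)}\,m^{2p_3}}{k!^3\,p_2!\,p!}.$$

Multiply this by $d^{\,2d-v}=d^{\,3k+2p_2+t}$. Since $d^i/i!\le e^d$, $p\ge p_2$ and $d\le m$, the result is at most
$$(C\ell)^dn^{(2-3\varepsilon)(k+p_2)}m^{2p_3+t}\le(C\ell n^{1-\varepsilon})^d,$$
by the first identity in (14). Summing over patterns gives the second bound in (13). This proves Proposition 2 and completes the proof of Theorem 1. ∎

### 3.5 Behaviour at the exponent $1/3$

***Proof of Theorem 2.*** The density will force the corner area $A_{11}$ into a very thin set. Let $1=b_0>b_1>\cdots\to0$ with $\lambda_k=\log(b_k/b_{k+1})\le1$. Let $\eta_k=\theta_kb_k^2$ with $0<\theta_k\le1$. In the square $(b_{k+1},b_k]^2$ consider the hyperbolic bands
$$G_k=\big\{(x,y):\ \operatorname{dist}\big(\log(xy/b_k^2),\,\lambda_k\mathbb Z\big)\le\eta_k\lambda_k/2\big\}.$$
On that square set
$$c(x,y)=\frac{b_{k+1}}{\eta_k\lambda_k\,xy}\mathbf 1_{G_k}(x,y)+\frac{f_k(x)f_k(y)}{\int_{b_{k+1}}^{b_k}f_k},\qquad f_k(x)=1-\frac{b_{k+1}}x,$$
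and set $c=0$ outside the squares. Every vertical section of $G_k$ has $dy/y$-measure $\eta_k\lambda_k$. The two terms therefore have marginals $b_{k+1}/x$ and $f_k(x)$. By symmetry, both marginals of $c$ are uniform.

On the $k$-th square, $c$ has mass at most $b_k\lambda_k$ and height at most $C/(\eta_k\lambda_kb_k)$. The square and $G_k$ have perimeter at most $Cb_k\lambda_k$, and the smooth parts have variation at most $C$. This piece of $c$ thus has total variation at most $C/\eta_k$, and
$$\omega(h)\le C\sum_k\min\Big(b_k\lambda_k,\ \frac h{\theta_kb_k^2}\Big).\tag{15}$$

For $t\ge1$, let $g_n$ be the indicator of $\{n^2xy:(x,y)\in G_k,\ b_k\le t/n\}$. Let $\theta^*$ and $\lambda^*$ be the suprema of $\theta_k$ and $\lambda_k$ over these $k$.

*Level.* Under CSR, $\log D_i^x$ has density at most $1$, since $(n-1)x(1-x)^{n-2}\le1$. By independence the same holds for $\log A_{ij}$. Hence
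$$\mathbb P_{n,1}\big(V_n(g_n)>0\big)\le2n^2\sum_{b_k\le t/n}\theta_kb_k^2\lambda_k\le Ct^2\theta^*,$$
with an absolute constant $C$.

*Power.* Under $c$, the leftmost point lies in a square with $b_k\le t/n$, except with probability at most $e^{-t/3}$ for large $n$. Given its abscissa $x$, it lies in $G_k$ with probability at least $b_{k+1}/x\ge1-\lambda^*$.

The ratio of the two smallest abscissae is uniform on $[0,1]$. So this point is alone in its square, except with probability at most $\lambda^*$. It is then also the lowest point, and $A_{11}$ is the product of its coordinates. Therefore
$$\mathbb P_{n,c}\big(V_n(g_n)>0\big)\ge1-e^{-t/3}-2\lambda^* .$$

For (a), take $\lambda_k$ constant and small, then $t$ large, then $\theta_k$ constant and small. Splitting (15) at $b_k=h^{1/3}$ gives $\omega(h)=O(h^{1/3})$.

For (b), take $b_k=e^{-\sqrt k}$, $\theta_k=1/(k+1)$ and $t=\sqrt{\log n}$. Then $\lambda^*\to0$ and $t^2\theta^*=O(1/\log n)$. The same splitting gives $\omega(h)=O(h^{1/3}\log^4(1/h))$. Finally,
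$$\int c^p\le C\sum_kb_k\lambda_k(\theta_k\lambda_kb_k^3)^{1-p}<\infty\qquad\text{for }1\le p<4/3.\qquad∎$$
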